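# Dimension-Free Optimality and Safety Guarantees for Stepwise Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be aligned under safety constraints in two steps, first for reward and then for safety. The original guarantees for this procedure are exponential in the estimation error, and later guarantees still grow with the feature dimension. We give a stepwise algorithm whose optimality and safety bounds have neither dependence. For linear reward and safety functions learned from Bradley–Terry comparisons, the bounds hold on every fixed design, at every sample size, and against every comparator policy. The proof combines a debiased logistic estimator with an argument that needs no union bound over responses. For a fixed norm bound, we prove a matching lower bound that also applies to methods that see all the data at once.

## 1 Introduction

Alignment raises a reward learned from human feedback while keeping a language model close to a reference policy. Safety requirements enter naturally as constraints [2]. Wachi et al. [1] showed that the constrained optimum can be reached by realigning a reward-aligned policy, and built the SACPO algorithm on this fact. The reward-aligned model can thus be trained before the safety requirements are known.

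Their two main theorems bound the suboptimality and the constraint violation of SACPO. Both bounds grow exponentially with the estimation error and with the error in a user-supplied Lagrange multiplier. The strongest later bounds we know for this model, due to Latham and Moharrami [3], remove the exponential and learn the multiplier. However, they depend on the least well covered response, and their estimation error carries a factor $\sqrt d$, where $d$ is the feature dimension. In language modeling, $d$ is large and many responses are barely covered.

**Our contributions.** We propose Debiased Stepwise Alignment (DSA). Let $\beta$ be the KL coefficient and $\Lambda$ the cap on the multipliers. Let $U_r,U_g$ be the elliptical uncertainties of a response under the reward and safety data. We prove

$$
\text{suboptimality}+\Lambda\cdot\text{violation}\ \lesssim\ \frac{\mathbb E_{\pi^\star}[U_r^2+\Lambda^2U_g^2]}{\beta}+\Lambda\,\|\mathbb E_{\pi^\star}\phi\|_{\Sigma_g^{-1}} .
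$$

The hidden factor depends only on the norm bound, the confidence level and the logarithm of the number of constraints. No minimum sample size is required, and $\pi^\star$ can be replaced by any feasible policy. We also prove that all three terms are necessary, so the stepwise structure costs at most a constant factor in the minimax sense. One version of DSA uses only convex optimization and has $\Lambda\mathbb E_{\pi^\star}U_g$ as its last term. The sharper term above requires, for binary labels, a nonconvex subproblem.

## 2 Preliminaries

### 2.1 KL-Regularized Alignment

Let $\mathcal X$ and $\mathcal Y$ be finite sets of prompts and responses, and let $\rho$ be a known prompt distribution. Let $\Pi$ be the set of policies supported within a reference policy $\pi_{\rm ref}$. We write $\mathbb E_\pi$ for expectation over $x\sim\rho$ and $y\sim\pi(\cdot\mid x)$, and $\mathrm{KL}$ for the KL divergence averaged over $\rho$.

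Fix $\beta>0$. For any $f:\mathcal X\times\mathcal Y\to\mathbb R$, the Gibbs policy $\pi_f\propto\pi_{\rm ref}e^{f/\beta}$ satisfies, for all $\pi\in\Pi$,

$$
\mathbb E_\pi f-\beta\mathrm{KL}(\pi\|\pi_{\rm ref})=\mathbb E_{\pi_f}f-\beta\mathrm{KL}(\pi_f\|\pi_{\rm ref})-\beta\mathrm{KL}(\pi\|\pi_f).\tag{1}
$$

The stepwise identity of [1] is $\pi_{f+f'}\propto\pi_fe^{f'/\beta}$.

### 2.2 Constrained and Pessimistic Alignment

Huang et al. [4] choose the multiplier by minimizing the explicit dual function, a step we reuse. Wei et al. [5] give finite-sample guarantees for primal-dual preference optimization.

Without constraints, pessimism yields guarantees under coverage of a single policy [6, 7]. Zhao et al. [8] obtain a fast rate in this setting, with coverage multiplied by the metric entropy of the reward class. Ji et al. [9] study the optimal rates for multi-armed bandits.

Our penalty is proportional to a variance. Such shifts appear in estimation under LINEX loss [10] and, with the opposite sign, in exploration [11]. Replacing a union bound by a change of measure is the PAC-Bayes idea, used for offline learning in [12].

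### 2.3 Confidence Bounds for Logistic Models

Fixed-design intervals without a factor $\sqrt d$ are known for the maximum likelihood estimator (MLE) after a burn-in that depends on $d$ [13, 14]. Kayal et al. [15] state a dimension-free interval for the ridge-regularized MLE. Appendix D shows that this estimator has a nonvanishing bias on some fixed designs, so we cannot use it.

We instead apply a one-step correction with inverse-variance weights, as in [16]. The new ingredient is a pilot fit weighted separately for each target. Our second, max–min estimator is in the spirit of estimation by testing [17].

## 3 Problem Formulation

Given a reward $r^\star$, safety functions $g_1^\star,\dots,g_m^\star$ and thresholds $b\in\mathbb R^m$, define

$$
R(\pi)=\mathbb E_\pi r^\star-\beta\mathrm{KL}(\pi\|\pi_{\rm ref}),\qquad G_j(\pi)=\mathbb E_\pi g_j^\star,\qquad V(\pi)=\max_j\,[b_j-G_j(\pi)]_+ .
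$$

The goal is to maximize $R$ subject to $V=0$. For $\Lambda>0$, we measure both criteria through $F=R-\Lambda V$.

**Assumption 1 (Linear reward and safety).** There is a known $\phi:\mathcal X\times\mathcal Y\to\mathbb R^d$ with $\|\phi\|\le1$. Each of $r^\star,g_1^\star,\dots,g_m^\star$ equals $\langle w,\phi\rangle$ for some $w$ in $\mathbb B=\{v:\|v\|\le B\}$, where $B\ge1$ is known.

**Datasets.** Each function has a dataset $(z_i,o_i)_{i\le n}$ with fixed design vectors $z_i$ and independent labels $o_i$. Paired data have $z_i=\phi(x_i,y_i)-\phi(x_i,y_i')$, and unpaired data have $z_i=\phi(x_i,y_i)$. In both cases $\|z_i\|\le2$. The labels of a dataset are of one of two types:

- *Binary:* $o_i\sim\mathrm{Bernoulli}(\sigma(\langle w,z_i\rangle))$, where $\sigma$ is the logistic function.
- *Real:* $o_i=\langle w,z_i\rangle+\eta_i$, where $\mathbb E\eta_i=0$ and $|\eta_i|\le B$.

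Different datasets may be dependent. Random nonadaptive designs are covered by conditioning.

Let $\Sigma=I+\sum_iz_iz_i^\top$, written $\Sigma_r$ for the reward data and $\Sigma_j$ for constraint $j$. Define

$$
U_r=\|\phi\|_{\Sigma_r^{-1}},\qquad U_g=\max_j\|\phi\|_{\Sigma_j^{-1}},\qquad \gamma=1/\sigma'(2B)=2+e^{2B}+e^{-2B}.
$$

## 4 Debiased Stepwise Alignment

### 4.1 Estimating One Value at a Time

Fix a dataset and a target $\psi\in\mathbb R^d$. We define two estimators $\hat f(\psi)$ and $\check f(\psi)$ of $\langle w,\psi\rangle$. Put $a_i=\langle z_i,\Sigma^{-1}\psi\rangle$. For real labels, both are the ridge estimator $\sum_ia_io_i$.

For binary labels, let $h(t,t')=\big(\int_0^1\sigma'(t+u(t'-t))\,du\big)^{-1}$ be the inverse slope of a secant of $\sigma$, and set

$$
T_\psi(v,v')=\sum_ia_i\Big[\langle v,z_i\rangle+\big(o_i-\sigma(\langle v,z_i\rangle)\big)\,h(\langle v,z_i\rangle,\langle v',z_i\rangle)\Big].
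$$

Since $(\sigma(t)-\sigma(t'))h(t,t')=t-t'$, the function $T_\psi$ is symmetric. Each bracket is therefore unbiased for $\langle w,z_i\rangle$ when either argument equals $w$. Define

$$
\tilde w\in\arg\min_{v\in\mathbb B}\sum_i|a_i|\big[\log(1+e^{\langle v,z_i\rangle})-o_i\langle v,z_i\rangle\big],\tag{2}
$$

$$
\hat f(\psi)=T_\psi(\tilde w,\tilde w),\qquad \check f(\psi)=\max_{v\in\mathbb B}\min_{v'\in\mathbb B}T_\psi(v,v').
$$

Let $\hat r(x,y)$ and $\hat g_j(x,y)$ be the values of $\hat f(\phi(x,y))$ on the corresponding datasets.

### 4.2 The Two Alignment Steps

For $\delta\in(0,1]$, set

$$
\alpha_r=10\gamma B\sqrt{6+\log(1/\delta)},\qquad \alpha_g=60\gamma B\sqrt{6+\log(m/\delta)},
$$

$$
\Gamma_r=8\alpha_r^2U_r^2/\beta,\qquad \Gamma_g=8\Lambda^2\alpha_g^2U_g^2/\beta .
$$

To choose the multiplier, we need an estimate $\hat G_j(\pi)$ of each safety level. We consider two rules, each with an associated uncertainty $S(\pi)$.

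| Rule | $\hat G_j(\pi)$ | $S(\pi)$ |
|---|---|---|
| I | $\mathbb E_\pi\hat g_j$ | $\mathbb E_\pi U_g$ |
| II | $\check f(\mathbb E_\pi\phi)$ on dataset $j$ | $\max_j\lVert\mathbb E_\pi\phi\rVert_{\Sigma_j^{-1}}$ |

The second uncertainty is never larger than the first. Let $\mathcal L=\{\lambda\ge0:\|\lambda\|_1\le\Lambda\}$.

**Algorithm 1 (DSA).**

1. *Reward alignment.* Set $\pi_r\propto\pi_{\rm ref}\exp((\hat r-\Gamma_r)/\beta)$.
2. *Safety realignment.* Let $\hat\pi_\lambda\propto\pi_r\exp((\langle\lambda,\hat g\rangle-\Gamma_g)/\beta)$. Return $\hat\pi=\hat\pi_{\hat\lambda}$, where $\hat\lambda\in\mathcal L$ satisfies

$$
\langle\hat\lambda,\hat G(\hat\pi)-b\rangle=-\Lambda\max_j[b_j-\hat G_j(\hat\pi)]_+ .\tag{3}
$$

The right side of (3) equals $\min_{\lambda\in\mathcal L}\langle\lambda,\hat G(\hat\pi)-b\rangle$. Hence every fixed point of the continuous map $\lambda\mapsto\mathrm{Proj}_{\mathcal L}(\lambda-\hat G(\hat\pi_\lambda)+b)$ solves (3), and one exists by Brouwer's theorem.

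The first step uses no information about the constraints, including their number. The second step accesses the reward data only through $\pi_r$.

## 5 Theoretical Results

The analysis in [1] uses an error bound that holds for all responses at once. We need only a tail bound for each response separately.

**Definition 1 (Scale).** A random variable $Z\ge0$ has *scale* $\tau$ if $\mathbb P(Z>\tau\sqrt t)\le e^{-t}$ for all $t\ge1$.

**Lemma 1 (Dimension-free estimation).** For every design and every $w\in\mathbb B$:

(a) For each fixed $\psi$, the error $|\hat f(\psi)-\langle w,\psi\rangle|$ has scale $10\gamma B\|\psi\|_{\Sigma^{-1}}$.

(b) There is a random seminorm $N$ with $|\check f(\psi)-\langle w,\psi\rangle|\le N(\psi)$ for all $\psi$ simultaneously. For each fixed $\psi$, $N(\psi)$ has scale $10\gamma B\|\psi\|_{\Sigma^{-1}}$.

The proof is in Appendix A. Our main results are stated in terms of

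$$
\mathcal E(\pi)=\frac{12}{\beta}\,\mathbb E_\pi\big[\alpha_r^2U_r^2+\Lambda^2\alpha_g^2U_g^2\big]+\Lambda\alpha_gS(\pi).
$$

**Theorem 1 (Optimality).** Under Assumption 1 and either rule, with probability at least $1-\delta$,

$$
F(\hat\pi)\ \ge\ \max_{\pi\in\Pi}\,\{F(\pi)-\mathcal E(\pi)\}.
$$

The same lower bound holds for $\mathbb E F(\hat\pi)$. In particular, on this event every feasible $\pi$ satisfies $R(\pi)-R(\hat\pi)+\Lambda V(\hat\pi)\le\mathcal E(\pi)$.

Call $(\pi^\star,\lambda^\star)$ a *primal-dual pair* if $\lambda^\star\ge0$, $\pi^\star$ is the Gibbs policy of $r^\star+\langle\lambda^\star,g^\star\rangle$, $V(\pi^\star)=0$, and $\langle\lambda^\star,G(\pi^\star)-b\rangle=0$. If some $\bar\pi$ meets all constraints with margin $\xi>0$, standard duality gives such a pair with $\|\lambda^\star\|_1\le(R(\pi^\star)-R(\bar\pi))/\xi$.

**Theorem 2 (Safety constraint violation).** Suppose also that there is a primal-dual pair with $\|\lambda^\star\|_1\le\Lambda/2$. On the event of Theorem 1,

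$$
V(\hat\pi)\le2\alpha_gS(\pi^\star)+\frac{24}{\beta\Lambda}\mathbb E_{\pi^\star}\big[\alpha_r^2U_r^2+\Lambda^2\alpha_g^2U_g^2\big],\qquad \beta\,\mathrm{KL}(\hat\pi\|\pi^\star)\le\mathcal E(\pi^\star).
$$

Appendix B contains the proofs. The idea is to compare $\hat\pi$ with the deterministic maximizer $\pi^\circ$ of $F-\mathcal E$. A large error at one response matters only if $\hat\pi$ moves substantial mass there. Moving that mass costs KL divergence from $\pi^\circ$, which strong concavity controls. The remaining errors are averaged under $\pi^\circ$, so marginal tail bounds suffice.

**Comparison with SACPO.** Take $m=1$ and paired data. Let $\alpha$ be the confidence radius of [1], which grows as $\sqrt{d+\log(1/\delta)}$, and put $\hat\Gamma_c=\alpha(U_r+cU_g)+|c-\hat\lambda|B$. Their Theorems 2 and 3 bound suboptimality and violation, respectively, by

$$
-\lambda^\star b+\mathbb E_{\pi^\star}\big[\hat\Gamma_0e^{2\hat\Gamma_{\lambda^\star}/\beta}\big]+\beta\log\mathbb E_{\pi^\star}e^{\hat\Gamma_{\lambda^\star}/\beta}
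\qquad\text{and}\qquad
\alpha\,\mathbb E_{\pi^\star}\big[U_ge^{2\hat\Gamma_{\lambda^\star}/\beta}\big].
$$

The first expression equals $\lambda^\star(B-b)$ even with zero uncertainty and an exact multiplier. Our bounds vanish with the uncertainty and contain no exponential of the error, no dimension and no multiplier error. Appendix D shows that Theorem 1 fails if the penalty is omitted, as it is in SACPO.

**Comparison with later bounds.** Apart from optimization error, [3] bounds suboptimality by $\varepsilon^2/(2\beta)+\Lambda\varepsilon$ and violation by $\varepsilon$. There, $\Lambda$ bounds the empirical multiplier and $\varepsilon=O(\gamma\sqrt{d+\log(1/\delta)}\,\max_{x,y}U)$. We replace the maximum by an average under the comparator and remove $d$.

Even for well-conditioned designs with $\Sigma\succeq n\mu I$, the improvement is polynomial in $d$. For fixed $B$ and $\delta$, the suboptimality bound changes from

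$$
\frac{d}{\beta n\mu}+\Lambda\sqrt{\frac d{n\mu}}\qquad\text{to}\qquad\frac{1+\Lambda^2}{\beta n\mu}+\frac{\Lambda}{\sqrt{n\mu}} .
$$

The reward term also has no entropy factor, unlike the unconstrained bound of [8].

We finally show that the three terms cannot be improved. Let $\mathcal I(v_r,v_g,s)$ be the class of instances, in any dimension, with $B=m=1$, paired binary data, a primal-dual pair with $\lambda^\star\le\Lambda/2$, and

$$
\mathbb E_{\pi^\star}U_r^2\le v_r,\qquad\mathbb E_{\pi^\star}U_g^2\le v_g,\qquad\|\mathbb E_{\pi^\star}\phi\|_{\Sigma_1^{-1}}\le s .
$$

**Theorem 3 (Lower bound).** Let $v_r,v_g>0$, let $M\ge1$ be an integer, and set $s=\sqrt{v_g/M}$. Assume

$$
v_r\le\min\{1,\beta\},\qquad M\max\{v_g,(\Lambda v_g/\beta)^2\}\le1,\qquad\beta s\le\Lambda .
$$

For every algorithm, stepwise or not, some instance in $\mathcal I(v_r,v_g,s)$ has

$$
\mathbb E\big[R(\pi^\star)-R(\hat\pi)+\Lambda V(\hat\pi)\big]\ \ge\ \frac1{6144}\Big(\frac{v_r+\Lambda^2v_g}{\beta}+\Lambda s\Big).
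$$

The proof is in Appendix C. Theorem 1 with Rule II and $\delta=1$ matches this bound up to an absolute constant. The range includes $\sqrt{v_r}\gg\beta$ and $\Lambda\sqrt{v_g}\gg\beta$, where the exponentials in [1] are large.

## 6 Practical Implementation

Each value of $\hat r$ or $\hat g_j$ requires one convex problem (2). Under Rule I, condition (3) is the optimality condition for minimizing the convex function

$$
\lambda\mapsto\beta\,\mathbb E_{x\sim\rho}\log\mathbb E_{y\sim\pi_r(\cdot\mid x)}e^{(\langle\lambda,\hat g\rangle-\Gamma_g)/\beta}-\langle\lambda,b\rangle
$$

over $\mathcal L$, since its gradient is $\hat G(\hat\pi_\lambda)-b$. For real safety labels the two rules coincide, so this convex procedure attains the smaller $S$. For binary labels, we know no efficient way to evaluate $\check f$.

Comparisons may leave the overall level of a function unidentified, in which case $U$ need not shrink. Our proofs use the bound on $\phi$ only through $\|z_i\|\le2$. One may therefore center the target features at $\mathbb E_{y\sim\pi_{\rm ref}(\cdot\mid x)}\phi(x,y)$. This shifts $R$ by a constant and makes the constraints relative to $\pi_{\rm ref}$.

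## 7 Conclusion

Stepwise alignment admits optimality and safety guarantees that are free of the feature dimension and minimax optimal for a fixed norm bound.

**Limitations.** We assume realizability, nonadaptive data, and exact Gibbs policies and expectations. As in [1, 3], the constants grow exponentially in $B$. We guarantee a small violation rather than exact feasibility. For fixed $d$ and very small $\beta$, dimension-dependent bounds can be smaller than ours. We report no experiments.

**Broader impacts.** The guarantees concern average safety under $\rho$. They do not certify individual responses or other prompt distributions.

## Appendix A: Proof of Lemma 1

Write $U=\|\psi\|_{\Sigma^{-1}}$, $t_i=\langle w,z_i\rangle$ and $\eta_i=o_i-\mathbb Eo_i$. Since $\sum_iz_iz_i^\top=\Sigma-I$ and $\Sigma\succeq I$,

$$
\sum_ia_i^2\le U^2,\qquad\Big|\langle w,\psi\rangle-\sum_ia_it_i\Big|=|\langle w,\Sigma^{-1}\psi\rangle|\le BU.\tag{4}
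$$

For real labels, take $N(\psi)=BU+|\sum_ia_i\eta_i|$. Hoeffding's inequality gives $N(\psi)\le BU(1+\sqrt{2(t+\log2)})$ with probability at least $1-e^{-t}$, which proves both claims. The rest of the proof concerns binary labels.

**A noise bound.** Let $h_i$ be deterministic functions on $[-2B,2B]$ that are bounded in absolute value by $\gamma$ and are $\gamma$-Lipschitz. Define

$$
Z_1=\sup_{v\in\mathbb B}\Big|\sum_ia_i\eta_ih_i(\langle v,z_i\rangle)\Big|,\qquad Z_2=\Big\|\sum_i|a_i|\eta_iz_i\Big\|,\qquad Z=BU+Z_1+2\gamma BZ_2 .
$$

We claim that $Z$ has scale $10\gamma BU$. Since $\operatorname{Var}\eta_i\le1/4$ and $\|z_i\|\le2$, we have $\mathbb EZ_2\le U$. The constants $h_i(0)$ contribute at most $\gamma U/2$ to $\mathbb EZ_1$.

For the functions $h_i-h_i(0)$, symmetrize with independent copies $\eta_i'$ and Rademacher signs $\varsigma_i$. The contraction inequality [18, Theorem 4.12] states that

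$$
\mathbb E\sup_{u\in\mathcal T}\Big|\sum_i\varsigma_i\varphi_i(u_i)\Big|\le2\,\mathbb E\sup_{u\in\mathcal T}\Big|\sum_i\varsigma_iu_i\Big|
$$

for bounded $\mathcal T\subset\mathbb R^n$ and 1-Lipschitz $\varphi_i$ with $\varphi_i(0)=0$. Applied conditionally on $\eta,\eta'$, it bounds the remaining contribution by

$$
2\gamma B\,\mathbb E\Big\|\sum_i\varsigma_ia_i(\eta_i-\eta_i')z_i\Big\|\le2\sqrt2\,\gamma BU .
$$

As $B\ge1$ and $\gamma>9$, it follows that $\mathbb EZ\le6\gamma BU$. Changing label $i$ changes $Z$ by at most $5\gamma B|a_i|$. By McDiarmid's inequality, $Z\le\gamma BU(6+5\sqrt{t/2})$ with probability at least $1-e^{-t}$. This proves the claim.

On $[-2B,2B]$ we have $\sigma'\ge1/\gamma$ and $|\sigma''|\le\sigma'$. Consequently, both $t\mapsto h(t_i,t)$ and $t\mapsto h(t,t)$ are admissible choices of $h_i$.

**Part (b).** Take $h_i=h(t_i,\cdot)$ and $N(\psi)=BU+Z_1$. This is a seminorm because $a_i$ is linear in $\psi$. For all $v\in\mathbb B$,

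$$
\Big|T_\psi(w,v)-\sum_ia_it_i\Big|\le Z_1 .
$$

By symmetry of $T_\psi$,

$$
\min_vT_\psi(w,v)\le\check f(\psi)\le\max_vT_\psi(v,w)=\max_vT_\psi(w,v).
$$

Together with (4) and $N(\psi)\le Z$, this proves (b).

**Part (a).** Take $h_i=1/\sigma'$ and write $\tilde t_i=\langle\tilde w,z_i\rangle$. Then

$$
\hat f(\psi)-\sum_ia_it_i=\sum_i\frac{a_i\eta_i}{\sigma'(\tilde t_i)}+\sum_ia_i\,\frac{\sigma(t_i)-\sigma(\tilde t_i)-\sigma'(\tilde t_i)(t_i-\tilde t_i)}{\sigma'(\tilde t_i)} .
$$

The first sum is at most $Z_1$ in absolute value. By Taylor's formula and $|\sigma''|\le\sigma'$, each numerator in the second sum has absolute value at most $(t_i-\tilde t_i)(\sigma(t_i)-\sigma(\tilde t_i))$.

The first-order condition for (2), tested at $w$, is $\sum_i|a_i|(\sigma(\tilde t_i)-o_i)(t_i-\tilde t_i)\ge0$. It rearranges to

$$
\sum_i|a_i|(t_i-\tilde t_i)(\sigma(t_i)-\sigma(\tilde t_i))\le\sum_i|a_i|\eta_i\langle\tilde w-w,z_i\rangle\le2BZ_2 .
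$$

The second sum is therefore at most $2\gamma BZ_2$ in absolute value. By (4), the total error is at most $Z$. ∎

## Appendix B: Proofs of Theorems 1 and 2

### B.1 Preliminary Lemmas

The first lemma is the standard three-point inequality.

**Lemma 2.** Let $\Phi=\Psi-\beta\mathrm{KL}(\cdot\|\pi_{\rm ref})$, where $\Psi$ is concave and continuous on $\Pi$. If $\pi^\circ$ maximizes $\Phi$, then $\Phi(\pi^\circ)-\Phi(\pi)\ge\beta\mathrm{KL}(\pi\|\pi^\circ)$ for all $\pi\in\Pi$.

*Proof.* Let $\pi_t=(1-t)\pi^\circ+t\pi$. The convexity gap of $\mathrm{KL}(\cdot\|\pi_{\rm ref})$ at $\pi_t$ equals $(1-t)\mathrm{KL}(\pi^\circ\|\pi_t)+t\,\mathrm{KL}(\pi\|\pi_t)$. Hence

$$
\Phi(\pi^\circ)\ge\Phi(\pi_t)\ge(1-t)\Phi(\pi^\circ)+t\Phi(\pi)+\beta t\,\mathrm{KL}(\pi\|\pi_t).
$$

Rearrange, divide by $t$, and let $t\downarrow0$, using lower semicontinuity of KL. ∎

Define $\omega(X)=e^{3X^2}\mathbf 1\{X>1\}$ and $\mathrm{kl}(p,q)=p\log(p/q)-p+q$.

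**Lemma 3.** For $p,q,u\ge0$ and $X\ge1$,

$$
|p-q|\,uX\le\frac\beta2\mathrm{kl}(p,q)+\frac{u^2}\beta\big(p+q+q\,\omega(X)\big).
$$

*Proof.* Since $\mathrm{kl}(p,q)\ge(\sqrt p-\sqrt q)^2$, the arithmetic–geometric mean inequality gives

$$
|p-q|uX\le\frac\beta2\mathrm{kl}(p,q)+\frac{u^2X^2}\beta(p+q).
$$

This settles the case $X=1$. If $X>1$ and $p\le qe^{2X^2}$, then $X^2(p+q)\le qX^2(1+e^{2X^2})\le qe^{3X^2}$, which also suffices.

Otherwise $\mathrm{kl}(p,q)\ge p(2X^2-1)\ge pX^2$, and

$$
|p-q|uX\le puX\le\frac\beta2pX^2+\frac{pu^2}{2\beta}.\qquad∎
$$

**Lemma 4.** If $Z$ has scale $\tau$ and $L\ge6$, then $\mathbb E\,\omega(Z/(\tau\sqrt L))\le e^{6-L}/10$, with $0/0=0$.

*Proof.* Integrating the tail bounds the expectation by

$$
e^{3-L}+\int_1^\infty3e^{(3-L)s}\,ds\le2e^{3-L}\le e^{6-L}/10.\qquad∎
$$

### B.2 Proof of Theorem 1

Put $\Gamma=\Gamma_r+\Gamma_g$, so that $\mathcal E(\pi)=\frac32\mathbb E_\pi\Gamma+\Lambda\alpha_gS(\pi)$. Let $\pi^\circ$ maximize $F-\mathcal E$. This policy does not depend on the labels. Define

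$$
\Delta=F(\pi^\circ)-F(\hat\pi),\qquad \mathsf D(f)=\mathbb E_{x\sim\rho}\sum_y|\hat\pi(y\mid x)-\pi^\circ(y\mid x)|\,f(x,y).
$$

Also let $u_r=\alpha_rU_r$, $u_g=\alpha_gU_g$, $\varepsilon_r=|\hat r-r^\star|$ and $\varepsilon_g=\max_j|\hat g_j-g_j^\star|$.

**Step 1: Optimality of the output.** Let $\zeta=\max_j|\hat G_j(\hat\pi)-G_j(\hat\pi)|$. By (3),

$$
\langle\hat\lambda,G(\hat\pi)-b\rangle\le-\Lambda V(\hat\pi)+2\Lambda\zeta .
$$

Moreover, $\langle\hat\lambda,G(\pi^\circ)-b\rangle\ge-\Lambda V(\pi^\circ)$. The output is the Gibbs policy of $\hat r+\langle\hat\lambda,\hat g\rangle-\Gamma$. Comparing it with $\pi^\circ$ through (1) gives

$$
\Delta\le\mathbb E_{\pi^\circ}\Gamma-\mathbb E_{\hat\pi}\Gamma+\mathsf D(\varepsilon_r+\Lambda\varepsilon_g)+2\Lambda\zeta.\tag{5}
$$

**Step 2: The errors.** The triangle inequality gives $\zeta\le\zeta^\circ+\mathsf D(\nu)$ with the following choices, where $N_j$ is the seminorm of Lemma 1(b) for dataset $j$:

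- Under Rule I, $\zeta^\circ=\mathbb E_{\pi^\circ}\varepsilon_g$ and $\nu=\varepsilon_g$.
- Under Rule II, $\zeta^\circ=\max_jN_j(\mathbb E_{\pi^\circ}\phi)$ and $\nu=\max_jN_j(\phi)$.

At each $(x,y)$, set

$$
X=\max\{1,\ \varepsilon_r/u_r,\ 6\varepsilon_g/u_g,\ 6\nu/u_g\},\qquad W=\omega(X).
$$

Since $\omega$ is nondecreasing, its value at a maximum is at most the sum of its values. Lemmas 1 and 4 therefore give, at each fixed $(x,y)$,

$$
\mathbb EW\le\frac\delta{10}+2m\frac{\delta}{10m}=0.3\delta .
$$

We also have

$$
\zeta^\circ\le\tfrac16\alpha_gS(\pi^\circ)(1+W^\circ)\quad\text{for some }W^\circ\ge0\text{ with }\mathbb EW^\circ\le0.3\delta .
$$

Under Rule I, use $X\le1+\omega(X)$ and take $W^\circ=\mathbb E_{\pi^\circ}[U_gW]/S(\pi^\circ)$. Under Rule II, take $W^\circ=\omega(6\zeta^\circ/(\alpha_gS(\pi^\circ)))$ and apply Lemmas 1(b) and 4 to the fixed target $\mathbb E_{\pi^\circ}\phi$. Thus (5) implies

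$$
\Delta\le\mathbb E_{\pi^\circ}\Gamma-\mathbb E_{\hat\pi}\Gamma+\mathsf D\big((u_r+\tfrac12\Lambda u_g)X\big)+\tfrac13\Lambda\alpha_gS(\pi^\circ)(1+W^\circ).\tag{6}
$$

**Step 3: Strong concavity.** Under either rule, $S$ is convex and $S(\hat\pi)-S(\pi^\circ)\le\mathsf D(U_g)$. Lemma 2, applied to $F-\mathcal E$, yields

$$
\beta\mathrm{KL}(\hat\pi\|\pi^\circ)\le\Delta+\tfrac32(\mathbb E_{\hat\pi}\Gamma-\mathbb E_{\pi^\circ}\Gamma)+\Lambda\mathsf D(u_g).\tag{7}
$$

In particular, this divergence is finite. Let $u=u_r+\Lambda u_g$. Adding half of (7) to (6) and using $X\ge1$ gives

$$
\tfrac12\Delta+\tfrac\beta2\mathrm{KL}(\hat\pi\|\pi^\circ)\le\tfrac14(\mathbb E_{\pi^\circ}\Gamma-\mathbb E_{\hat\pi}\Gamma)+\mathsf D(uX)+\tfrac13\Lambda\alpha_gS(\pi^\circ)(1+W^\circ).
$$

**Step 4: Change of measure.** We have $u^2/\beta\le\Gamma/4$. Apply Lemma 3 with $p=\hat\pi(y\mid x)$ and $q=\pi^\circ(y\mid x)$, sum over $y$, and average over $x$:

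$$
\mathsf D(uX)\le\tfrac\beta2\mathrm{KL}(\hat\pi\|\pi^\circ)+\tfrac14\mathbb E_{\hat\pi}\Gamma+\tfrac14\mathbb E_{\pi^\circ}[\Gamma(1+W)].
$$

On substitution, the KL terms and the terms $\mathbb E_{\hat\pi}\Gamma$ cancel. We obtain $\Delta\le\mathcal E(\pi^\circ)-A+Q$, where

$$
A=\tfrac12\mathbb E_{\pi^\circ}\Gamma+\tfrac13\Lambda\alpha_gS(\pi^\circ),\qquad Q=\tfrac12\mathbb E_{\pi^\circ}[\Gamma W]+\tfrac23\Lambda\alpha_gS(\pi^\circ)W^\circ .
$$

Here $A$ is deterministic, $Q\ge0$, and $\mathbb EQ\le0.6\delta A$. Hence $\Delta\le\mathcal E(\pi^\circ)$ holds in expectation and, by Markov's inequality, with probability at least $1-\delta$. The definition of $\pi^\circ$ completes the proof. ∎

### B.3 Proof of Theorem 2

By (1) and complementary slackness, every $\pi\in\Pi$ satisfies

$$
F(\pi^\star)-F(\pi)=\beta\mathrm{KL}(\pi\|\pi^\star)+\langle\lambda^\star,G(\pi)-b\rangle+\Lambda V(\pi)\ \ge\ \beta\mathrm{KL}(\pi\|\pi^\star)+\tfrac\Lambda2V(\pi).\tag{8}
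$$

At $\pi=\hat\pi$, Theorem 1 bounds the left side by $\mathcal E(\pi^\star)$. ∎

## Appendix C: Proof of Theorem 3

We use the bound $\mathrm{KL}(\mathrm{Ber}(\sigma(t))\|\mathrm{Ber}(\sigma(t')))\le(t-t')^2/8$, which follows from $\sigma'\le1/4$. We also use the two-point method. If two nonnegative losses always sum to at least $c$, and the two data laws are within total variation $1/2$, then the average risk is at least $c/4$.

**Lemma 5.** Let $\lambda>0$, $v\in(0,1]$ and $n=\lceil1/v\rceil$. There are $K\ge2$ and $0<\theta\le\max\{\sqrt v,\lambda v/\beta\}$ with the following property. Draw $k$ uniformly from $[K]$. For each $y\in[K]$, observe $n$ independent labels with law $\mathrm{Ber}(\sigma(\theta\mathbf 1\{y=k\}))$. Let $p_k(y)\propto\exp(\lambda\theta\mathbf 1\{y=k\}/\beta)$. Then every estimator $\hat p$ satisfies

$$
\mathbb E\,\mathrm{KL}(\hat p\|p_k)\ge\frac{\lambda^2v}{256\beta^2}.
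$$

*Proof.* Put $\varrho=\lambda\sqrt v/\beta$ and note that $n\le2/v$.

If $\varrho\le7$, take $K=2$ and $\theta=\sqrt v$. The data laws have KL divergence at most $n\theta^2/4\le1/2$, hence total variation at most $1/2$. By Pinsker's inequality, the two losses sum to at least $(p_1(1)-p_2(1))^2=\tanh^2(\varrho/2)\ge\varrho^2/64$. The two-point method gives the claim.

If $\varrho>7$, take $K=\lfloor e^{\varrho^2/16}\rfloor\ge21$ and $\theta=4\beta\log K/\lambda\le\lambda v/(4\beta)$. Comparing with the law under which all labels are fair coins bounds the mutual information between $k$ and the data by

$$
n\theta^2/8\le4(\log K)^2/\varrho^2\le(\log K)/4 .
$$

Fano's inequality gives $\mathbb E\hat p(k)\le1/4+\log2/\log K\le1/2$. Since $p_k(y)\le K^{-4}$ for $y\ne k$,

$$
\mathrm{KL}(\hat p\|p_k)\ge4(1-\hat p(k))\log K-\log K .
$$

The expectation is at least $\log K\ge\varrho^2/32$. ∎

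We construct one family for each term. In the first two, the design vector $e_y$ comes from comparing response $y$ with a response of feature zero outside the support of $\pi_{\rm ref}$. In each family, one function is identically zero. Its dataset repeats every basis vector often enough to meet the requirements of $\mathcal I$, and its labels carry no information about the hypothesis.

**The term $v_r/\beta$.** Use Lemma 5 with $\lambda=1$ and $v=v_r$. Take one prompt, $\phi(y)=e_y$ and uniform $\pi_{\rm ref}$ on $[K]$. Let the reward parameter be $\theta e_k$, and let $g^\star=0$ and $b=-1$.

Then $\theta\le1$, $U_r^2\le1/(n+1)\le v_r$, $\lambda^\star=0$ and $\pi^\star=p_k$. By (8), the average risk is at least $v_r/(256\beta)$.

**The term $\Lambda^2v_g/\beta$.** Use Lemma 5 with $\lambda=\Lambda/2$ and $v=v_g$, independently at $M$ equally likely prompts. Take $\phi(x,y)=e_{x,y}$, uniform $\pi_{\rm ref}$ and $r^\star=0$. The safety parameter is $\theta\sum_xe_{x,k_x}$, whose squared norm is $M\theta^2\le1$.

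Set $b=\theta p_k(k)$, which does not depend on $k$. Then $\pi^\star(\cdot\mid x)=p_{k_x}$ and $\lambda^\star=\Lambda/2$ form a primal-dual pair. Moreover, $U_g^2\le v_g$ and $\|\mathbb E_{\pi^\star}\phi\|_{\Sigma_1^{-1}}^2\le v_g/M=s^2$.

Labels at other prompts are independent of $k_x$ and of the labels at $x$, so Lemma 5 applies at each prompt. By (8), the average risk is at least $\Lambda^2v_g/(1024\beta)$.

**The term $\Lambda s$.** Take one prompt and two responses with $\phi(1)=1$ and $\phi(0)=0$. Compare them for safety $\lceil s^{-2}\rceil$ times, so that $U_g\le s$. Set $r^\star=0$, $b=1/4$ and $\pi_{\rm ref}(1)=\sigma(-\Lambda/(4\beta))$. The safety parameter is $w\in\{1/2,\,1/2+\theta\}$, where $\theta=s/32$.

The primal-dual pair is given by

$$
\pi^\star(1)=\frac1{4w},\qquad\lambda^\star w=\frac\Lambda4-\beta\log(4w-1)\in\Big[\frac\Lambda8,\frac\Lambda4\Big],
$$

where the inclusion uses $\beta s\le\Lambda$. Thus $\lambda^\star\le\Lambda/2$. By the equality in (8), the loss of any $\pi$ is at least

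$$
\lambda^\star|G(\pi)-b|\ge\frac\Lambda8|\pi(1)-\pi^\star(1)| .
$$

The two values of $\pi^\star(1)$ differ by $\theta/(1+2\theta)\ge\theta/2$. The data laws have KL divergence at most $\lceil s^{-2}\rceil\theta^2/8\le1/2$. The two-point method gives average risk at least $\Lambda\theta/64=\Lambda s/2048$.

The largest of the three bounds is at least their average, which proves the theorem. ∎

## Appendix D: Why the Estimator and the Penalty Are Needed

**The regularized MLE can be inconsistent at a well-covered target.** The example is of Neyman–Scott type [19]. Let $w=e_0$, and observe one binary label at each of $e_0+e_j$ and $e_0-e_j$ for $j\le k$. Then $\|e_0\|_{\Sigma^{-1}}^2=1/(2k+1)$. Minimize the logistic loss plus $\frac\kappa2\|v\|^2$, for a fixed $\kappa>0$.

Given $v_0=t$, the optimal $v_j$ is zero when the two labels for $j$ agree. Otherwise it is $\pm c(t)$, where $c(t)>0$ solves $\kappa c+\sigma(t+c)-\sigma(t-c)=1$. The labels disagree with probability $2\sigma'(1)$. As $k\to\infty$, the derivative of the convex profile objective, divided by $k$, converges in probability to

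$$
2\sigma(t)-2\sigma(1)+2\sigma'(1)\big[\sigma(t+c(t))+\sigma(t-c(t))-2\sigma(t)\big].
$$

We have $\sigma(t+c)+\sigma(t-c)=1+\sinh t/(\cosh t+\cosh c)$, so this limit is negative at $t=1$. By continuity it is negative at $1+\epsilon$ for some $\epsilon>0$. The estimate of $w_0=1$ therefore exceeds $1+\epsilon$ with probability tending to one, although $\|e_0\|_{\Sigma^{-1}}\to0$.

**The unpenalized policy can have constant suboptimality.** Take one prompt, two responses with features $e_1,e_2$, uniform $\pi_{\rm ref}$, reward parameter $(-0.8,-0.4)$, and a vacuous constraint with abundant safety data. The reward data consist of $n$ binary labels at $e_2$. Then

$$
\mathbb E_{\pi^\star}U_r^2\le e^{-0.4/\beta}+1/n .
$$

Both $\hat f$ and the regularized MLE estimate the first reward as zero. With probability tending to one as $n\to\infty$, they estimate the second as negative. The unpenalized Gibbs policy then puts mass at least $1/2$ on the first response, and its suboptimality is at least $0.2-\beta\log2$. In contrast, $\mathbb E_{\pi^\star}U_r^2/\beta\to0$ as $\beta\to0$ and $n\beta\to\infty$.
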